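# On the limits of Meyer wavelets and of adaptation for density deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Fourier coefficients of the error density decay like a fixed power, thresholding in a Meyer basis is near-minimax for deconvolution over a whole scale of Besov balls. This paper determines what survives for a general known error density. We first give a necessary and sufficient condition for thresholding to be near-minimax. We then show that adaptation itself can be impossible in quadratic risk. If the exponents that bound the Fourier coefficients from above and from below are allowed to differ, by however little, the minimax risk over the union of two Besov balls can exceed the minimax risk over each ball by a power of the sample size. For errors that are regular outside a thin set of frequencies, either Meyer thresholding is adaptive or no estimator is. Finally, adaptation never costs more than a quarter of a derivative, and it costs exactly this much for a generic error density. An explicit example with random digit errors is included.

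## 1 Introduction

In density deconvolution one observes $Y_i=X_i+\epsilon_i$, $i=1,\dots,n$. All variables are independent, the $\epsilon_i$ have a known density $h$, and the density $f$ of the $X_i$ is to be estimated. Meyer wavelets suit this problem because they are band-limited, see Pensky and Vidakovic (1999), Fan and Koo (2002) and Johnstone, Kerkyacharian, Picard and Raimondo (2004). For $f$ supported in $[0,1]$, Bigot (2009) proves an oracle inequality for Meyer thresholding, and deduces that a single estimator is near-minimax over a large family of Besov balls. The Fourier coefficients of the error are assumed to satisfy
$$c|\ell|^{-\nu}\le |h_\ell|\le C|\ell|^{-\mu}\qquad(\ell\ne0)\tag{1.1}$$
with $\mu=\nu$.

The right-hand inequality plays no part in the risk bounds. It only certifies that the rates cannot be improved. Without it, two questions arise. For which errors is thresholding optimal? When it is not optimal, does some other estimator adapt to the Besov scale?

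Existing results suggest a positive answer to the second question. Adaptation is free for ellipsoids (Cavalier, Golubev, Picard and Tsybakov, 2002), and it costs at most logarithmic factors over much larger scales when the error is regular (Lepski and Willer, 2019). The loss found by Tsybakov (2000) in severely ill-posed problems is also logarithmic. Work on irregular errors, such as Johnstone and Raimondo (2004) or Belomestny and Goldenshluger (2021), studies how small Fourier coefficients change the rates. Polynomial costs of adaptation are known for linear functionals (Cai and Low, 2005). We know of none for the quadratic risk over Besov balls with a known convolution operator.

The first contribution of this paper is an exact condition for the optimality of Meyer thresholding (Theorem 3.1). For errors that are regular outside a thin set of frequencies, the same condition decides whether any adaptive estimator exists (Theorem 3.2).

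The second and main contribution is a negative answer to the second question. For every $\nu>1/2$ and every $\mu<\nu$, there is an error satisfying (1.1) for which every estimator loses a power of $n$ on one of two fixed Besov balls (Theorem 4.1). The cause is a small set of unusually informative frequencies. These frequencies suffice to recover a spike if $f$ is known to be sparse. But a much smaller and more spread-out function can agree with the spike on all of them. This masking idea comes from the failure of $\ell_2$ instance optimality in compressed sensing (Cohen, Dahmen and DeVore, 2009).

The third contribution is the exact worst-case price of adaptation, which is one quarter of a derivative (Theorem 4.2).

Section 2 sets up the estimator and the notion of adaptivity. Section 3 treats the optimality of thresholding, and Section 4 the price of adaptation. Section 5 gives an explicit example. All proofs are in the Appendix.

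## 2 Density deconvolution with Meyer wavelets

Estimators built on periodized Meyer wavelets use the data only modulo 1. We therefore work on $\mathbb T=\mathbb R/\mathbb Z$, where $Y_i$ has density $f*h$. Theorem 4.1 also covers observations on the real line. We write $g_\ell=\int_0^1g(x)e^{-2\pi i\ell x}dx$. The norms of $L^p(\mathbb T)$ and $\ell_p$ are $\|\cdot\|_p$ and $|\cdot|_p$, and $\|\cdot\|=\|\cdot\|_2$.

### 2.1 The periodized Meyer basis and Besov balls

Let $\psi_{j,k}=\psi_{j,0}(\cdot-k2^{-j})$, for $j\ge0$ and $k$ modulo $2^j$, be the periodized Meyer wavelets. Together with the constant 1 they form an orthonormal basis. Their Fourier coefficients $\psi^{j,k}_\ell$ have modulus at most $2^{-j/2}$ and vanish outside
$$C_j=\{\ell\in\mathbb Z:\ 2^j/3<|\ell|<2^{j+2}/3\}.$$
Let $\beta_j(g)$ be the vector with entries $\beta_{j,k}(g)=\langle g,\psi_{j,k}\rangle$. Throughout, $1\le p\le2$, $\gamma=1/p-1/2$ and $s^*=s-\gamma$. We use the standard inequalities (Meyer, 1992)
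$$\Big\|\sum_kb_k\psi_{j,k}\Big\|_p\le C2^{-j\gamma}|b|_p,\qquad |\beta_j(g)|_p\le C2^{j\gamma}\|g\|_p.\tag{2.1}$$

For $s^*>0$, the densities in the unit ball of $B^s_{p,\infty}$ form the class
$$D^s_p=\Big\{f\in L^2:\ f\ge0,\ \int f=1,\ |\beta_j(f)|_p\le2^{-js^*}\text{ for all }j\ge 0\Big\}.$$
It is convex, compact in $L^2$, and contains the uniform density. Comparison of $\ell_p$ norms gives
$$D^s_p\subset D^t_r\quad\text{if } s\ge t\text{ and }s-1/p\ge t-1/r.\tag{2.2}$$
The *Besov scale* is $\mathcal S=\{(s,p):1\le p\le2,\ s>1/p\}$. For $(s,p)\in\mathcal S$ we have $s^*>1/2$, and the densities in $D^s_p$ are uniformly bounded.

### 2.2 Near-minimax and adaptive estimators

Let $R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2$ and $R_n(s,p)=R_n(D^s_p)$. A sequence of estimators $\tilde f_n$ is *near-minimax* on $D^s_p$ if
$$\sup_{f\in D^s_p}\mathbb E\|\tilde f_n-f\|^2\le n^{o(1)}R_n(s,p).$$
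It is *adaptive* if this holds for every $(s,p)\in\mathcal S$. Estimators may depend on $h$ in any way. Since all logarithmic losses are tolerated, the results concern polynomial rates.

### 2.3 Thresholding of the empirical coefficients

The degree of ill-posedness is defined by an average, as in Johnstone et al. (2004).

**Assumption 2.1.** No $h_\ell$ vanishes, and for some $\nu>0$,
$$V_j:=2^{-j}\sum_{\ell\in C_j}|h_\ell|^{-2}=2^{(2\nu+o(1))j}.$$

Put $\tilde\psi_{j,k}(y)=\sum_\ell\overline{\psi^{j,k}_\ell}\,h_\ell^{-1}e^{-2\pi i\ell y}$. Then $\hat\beta_{j,k}=n^{-1}\sum_m\tilde\psi_{j,k}(Y_m)$ is unbiased for $\beta_{j,k}(f)$. The *Meyer estimator* is
$$\hat f_n=1+\sum_{2^j\le n^{1/(2\nu+1)}}\ \sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\tau_j\}}\psi_{j,k},\qquad\tau_j=\sqrt{V_j/n}\,\log n.$$
Deterministic thresholds suffice at our level of precision. By Lemma A.1, the maximal risk of $\hat f_n$ on $D^s_p$ is $n^{-\alpha(s,p)+o(1)}$, where
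$$\alpha(s,p)=\min\Big\{\frac{2s}{2s+2\nu+1},\ \frac{s^*}{s^*+\nu}\Big\}.$$
These are the exponents of Bigot (2009). The first term is the minimum in the *dense case* $\nu(2-p)\le ps^*$, and the second in the *sparse case* $\nu(2-p)>ps^*$.

## 3 Near-minimax optimality of thresholding

### 3.1 The case of a general error

For $T\ge1$ define
$$\lambda_p(T)=\inf\big\{T^{\gamma}\|v\|_p+T^\nu\|v*h\|\big\},$$
where $v$ runs over the real trigonometric polynomials of degree at most $T$ with $\|v\|=1$. This quantity is small if some function is as concentrated as a wavelet and is damped by the full factor $T^{-\nu}$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $(s,p)\in\mathcal S$.*

1. *In the dense case, $\hat f_n$ is near-minimax on $D^s_p$.*
2. *In the sparse case, $\hat f_n$ is near-minimax on $D^s_p$ if and only if $\lambda_p(T)\le T^{o(1)}$ as $T\to\infty$.*

*Consequently $\hat f_n$ is always adaptive if $\nu\le1/2$. If $\nu>1/2$, it is adaptive if and only if $\lambda_1(T)\le T^{o(1)}$.*

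The first part follows from a classical hypercube argument. The criterion in the second part does not involve $s$. Under (1.1) with $\mu=\nu$, taking for $v$ a single wavelet shows that $\lambda_1$ is bounded, which recovers the known result.

### 3.2 The case of few exceptional frequencies

**Assumption 3.1.** One has $|h_\ell|\ge c|\ell|^{-\nu}$ for all $\ell\ne0$. Moreover $|h_\ell|\le C|\ell|^{-\nu}$ outside a set $\Omega$ with $\#(\Omega\cap C_j)\le C2^{j\theta}$, where $0\le\theta<1$.

This implies Assumption 2.1.

**Theorem 3.2.** *Let Assumption 3.1 hold with $\nu(1-\theta)>1/2$.*

1. *An estimator that is near-minimax on every $D^t_2$, $t>1/2$, has maximal risk at least $cn^{-s^*/(s^*+\nu)}$, for large $n$, on every $D^s_p$ with $1/2<s^*<\nu(1-\theta)$.*
2. *If any estimator is adaptive, then $\hat f_n$ is adaptive.*

Thus thresholding has an optimality property even when it is not minimax. In the stated range, an estimator can improve on its sparse rate only by losing a power of $n$ on a class of Sobolev type.

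## 4 The price of adaptation

### 4.1 Failure of adaptation

**Theorem 4.1.** *Let $\nu>1/2$, $\mu<\nu$ and $1<s<\nu+1/2$. There are a continuous error density satisfying (1.1) and Assumption 2.1, a pair $(t,p)\in\mathcal S$ and $\eta>0$ such that, for all large $n$,*
$$R_n(D^s_1\cup D^t_p)\ \ge\ n^{\eta}\max\{R_n(D^s_1),\,R_n(D^t_p)\}.\tag{4.1}$$
*In particular, no estimator is adaptive.*

*If $\nu>1$, the same holds when $X_i\in[0,1]$ and $Y_i$ is observed on the real line, with an error density satisfying $h(x)\le C/(1+x^2)$.*

By Theorem 3.1, neither $\mu<\nu$ nor $\nu>1/2$ can be dropped. So the equality of the two exponents in (1.1) is needed to guarantee that an adaptive estimator exists at all. The proof also shows that $\hat f_n$ is near-minimax on the union in (4.1), although it is not near-minimax on $D^s_1$.

### 4.2 A quarter of a derivative

Let $H^2(f,g)=\int(\sqrt{f*h}-\sqrt{g*h})^2$, and define the between-class modulus
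$$\omega_n(\mathcal F,\mathcal G)=\sup\{\|f-g\|^2:\ f\in\mathcal F,\ g\in\mathcal G,\ H^2(f,g)\le1/n\}.$$
The next result shows that pairs of densities are the only obstruction to adaptation. It transfers to the Besov scale the aggregation method of Juditsky and Nemirovski (2022) for finitely many convex sets.

**Proposition 4.1.** *For any error density, an adaptive estimator exists if and only if*
$$\omega_n(\mathcal F,\mathcal G)\le n^{o(1)}\max\{R_n(\mathcal F),R_n(\mathcal G)\}\tag{4.2}$$
*for every two balls $\mathcal F,\mathcal G$ of the Besov scale.*

Define the *price of adaptation* $d(h)$ as the infimum of the $d\in[0,1/2]$ for which some estimator satisfies
$$\sup_{f\in D^s_p}\mathbb E\|\tilde f_n-f\|^2\le n^{o(1)}R_n(s-d,p)\qquad\text{for all }(s,p)\in\mathcal S.\tag{4.3}$$

**Theorem 4.2.** *For every error density, (4.3) can be achieved with $d=1/4$. Conversely:*

1. *for every $\nu\ge5$, there is a density satisfying Assumption 3.1 with $d(h)\ge\frac14-\frac1{2\nu}$;*
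2. *in the space of densities with the $L^1$ distance, $d(h)=1/4$ on a dense $G_\delta$ set.*

The upper bound is attained by adapting to $s$ along the single line $p=4/3$. That estimator is a theoretical construction, and we make no claim about its computation.

## 5 An explicit example

The errors in Section 4 are built for the purpose. The same phenomenon occurs when an ordinary smooth error is combined with independent errors in the digits. Let $0<q<1/2$ and
$$\epsilon=\epsilon^0+\sum_{k\ge1}Z_k4^{-k}\pmod 1,\qquad\mathbb P(Z_k=1)=\mathbb P(Z_k=-1)=\frac q2,\quad\mathbb P(Z_k=0)=1-q.$$
All variables are independent, and $\epsilon^0$ has a density with $|h^0_\ell|\asymp|\ell|^{-\nu_0}$.

**Theorem 5.1.** *Fix $q$ and $s>1$. If $\nu_0$ is large enough, then (4.1) holds with $p=2$ and some $t>1/2$, $\eta>0$. Hence no estimator is adaptive.*

For instance, $\epsilon^0$ can be a sum of sufficiently many Laplace variables.

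## Appendix

The constants $c,C$ may depend on $h$ and on the fixed parameters, and $n$ is large. We write
$$N=2^j,\qquad r_j=2^{-js^*},\qquad\sigma_n=n^{-1/2}\log^2n.$$
An event is *likely* if its complement has probability $O(e^{-c\log^2n})$, uniformly over the class considered. All losses below are bounded by a power of $n$, so such complements are negligible.

We use the elementary bounds
$$H^2(f,g)\le\|(f-g)*h\|^2\ \text{ if }f,g\ge\tfrac12,\qquad\|(f-g)*h\|^2\le4BH^2(f,g)\ \text{ if }f,g\le B,\tag{A.1}$$
and Le Cam's two-point bound (Tsybakov, 2009, Chapter 2)
$$R_n(\mathcal F\cup\mathcal G)\ge c\,\omega_n(\mathcal F,\mathcal G).\tag{A.2}$$
In particular $R_n(s,p)\ge c/n$.

### A.1 Technical lemmas

**Lemma A.1.** *Under Assumption 2.1 and for $(s,p)\in\mathcal S$, the maximal risk of $\hat f_n$ on $D^s_p$ is $n^{-\alpha(s,p)+o(1)}$, and $R_n(s,p)\ge n^{-2s/(2s+2\nu+1)-o(1)}$. The upper bound on the risk only requires $V_j\le2^{(2\nu+o(1))j}$.*

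**Proof.** We have $\|\tilde\psi_{j,k}\|^2\le V_j$ and $\|\tilde\psi_{j,k}\|_\infty\le C\sqrt{NV_j}$. By Bernstein's inequality, it is likely that $|\hat\beta_{j,k}-\beta_{j,k}|\le\tau_j/2$ at all levels used. The squared error at such a level is then at most
$$C\sum_k\min(\beta_{j,k}^2,\tau_j^2)\le C\min\{N\tau_j^2,\ r_j^p\tau_j^{2-p},\ r_j^2\}.$$
Replace $\tau_j$ by $N^\nu n^{-1/2}$, at the cost of a factor $n^{o(1)}$. The minimum increases up to $N=n^{1/(2s+2\nu+1)}$, decreases after $N=n^{1/(2s^*+2\nu)}$, and is monotone in between. Its values at these two points give the two exponents in $\alpha$. The unused levels contribute $O(n^{-2s^*/(2\nu+1)})$, which is smaller since $s^*>1/2$.

Next take $f=1+cr_j\psi_{j,0}$, where $j$ is the first level with $r_j<\tau_j/2$. It is likely that $\hat f_n$ discards this coefficient. Its risk is therefore at least $n^{-s^*/(s^*+\nu)-o(1)}$.

Finally, consider the functions
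$$1+c\sum_{\ell\in C_j,\ \ell>0}\pm a_\ell\cos(2\pi\ell x),\qquad a_\ell^2=\frac{N^{-2s-1}}{V_j|h_\ell|^2}.$$
Here $\sum a_\ell^2=N^{-2s}/2$. For small $c$, these functions exceed $1/2$ and lie in $D^s_2\subset D^s_p$. Two of them that differ in one sign satisfy $H^2\le N^{-2s-1}/V_j$. This is at most $1/n$ for a suitable $N=n^{1/(2s+2\nu+1)+o(1)}$. Assouad's argument, applied to each coefficient, gives $R_n(s,p)\ge cN^{-2s}$. ∎

**Lemma A.2 (masking).** *Let $u>1/2$ and $\nu,\delta>0$. Suppose that for all large $j$ there is an even function $G:C_j\to[0,1]$ such that:*

- *(a) $|h_\ell|\le CN^{-\nu}$ whenever $G(\ell)<1$;*
- *(b) the function $m_j$ with Fourier coefficients $G(\ell)\psi^{j,N/2}_\ell$ satisfies $|\beta_i(m_j)|_p\le CN^{-\delta}$ for all $i$.*

*Then, with $t=u+\delta+\gamma$,*
$$R_n(D^{u+1/2}_1\cup D^t_p)\ge cn^{-u/(u+\nu)}.$$
*In particular, suppose that $|h_\ell|\le CN^{-\nu}$ for all but $CN^\theta$ elements of $C_j$, with $\theta<1$. Then this bound holds with $p=2$ and $t=u+(1-\theta)/2$.*

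**Proof.** Take $N\asymp n^{1/(2u+2\nu)}$ and
$$f=1+aN^{-u}\psi_{j,N/2},\qquad g=1+aN^{-u}m_j.\tag{A.3}$$
Both $\psi_{j,N/2}$ and $m_j$ are bounded by $C\sqrt N$, and $m_j$ has coefficients only at levels $j-1,j,j+1$. So for small $a$ we have $f,g\ge1/2$, $f\in D^{u+1/2}_1$ and $g\in D^t_p$.

By (a) and (A.1), $H^2(f,g)\le Ca^2N^{-2u-2\nu}\le1/n$. By (b), $\|m_j\|\to0$, so $\|f-g\|\ge aN^{-u}/2$. Now apply (A.2).

For the last claim, let $G$ be the indicator of the exceptional frequencies. Then $\|m_j\|^2\le CN^{\theta-1}$. ∎

The next lemma is in essence due to Juditsky and Nemirovski (2022). We prove the form needed here.

**Lemma A.3.** *Let $\mathcal F_1,\dots,\mathcal F_M$ be convex compact sets of densities in $L^2$. Let $\rho_a>0$ satisfy $\rho_a\ge R_m(\mathcal F_a)$ and $\max(\rho_a,\rho_b)\ge\omega_m(\mathcal F_a,\mathcal F_b)$ for all $a,b$. For every integer $L\ge1$, there is an estimator $\tilde f$ based on $2mL$ observations, with values in $\bigcup_a\mathcal F_a$, such that*
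$$\mathbb P_f(\|\tilde f-f\|^2>C\rho_b)\le2Me^{-L/8}\qquad\text{for all }b\text{ and all }f\in\mathcal F_b.$$
*The constant is absolute. The same holds if $\|\cdot\|$ is replaced throughout by a seminorm $|\langle\cdot,\psi_{j,k}\rangle|$.*

**Proof.** Order the classes so that $\rho_1\le\dots\le\rho_M$. For each $a$, there is an estimator from $m$ observations, with finitely many values in $\mathcal F_a$, whose error on $\mathcal F_a$ is at most $C_0\sqrt{\rho_a}/3$ with probability at least $3/4$. Here $C_0\ge1$ is absolute.

Compute $L$ independent copies of it. Let $f_a$ be a copy within $2C_0\sqrt{\rho_a}/3$ of more than half of the copies, or the first copy if there is no such one. By Hoeffding's inequality, if $f\in\mathcal F_a$, then with probability at least $1-e^{-L/8}$ the convex set
$$\mathcal C_a=\{g\in\mathcal F_a:\|g-f_a\|\le C_0\sqrt{\rho_a}\}$$
contains $f$.

Suppose that $a<b$ and $\|f_a-f_b\|>3C_0\sqrt{\rho_b}$. Any two elements of $\mathcal C_a$ and $\mathcal C_b$ are then more than $\sqrt{\rho_b}$ apart, so they satisfy $H^2>1/m$. Le Cam's theorem on testing convex sets (Le Cam, 1986, Chapter 16) gives a test between $\mathcal C_a$ and $\mathcal C_b$, based on the remaining $mL$ observations, with errors at most $(1-\frac1{2m})^{mL}\le e^{-L/2}$.

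Perform all these tests. Output $f_a$ for the smallest $a$ that loses no test, or $f_1$ if there is none.

Let $f\in\mathcal F_b$. Outside an event of the stated probability, $f\in\mathcal C_b$ and $b$ loses no test. The selected index $a$ then satisfies $a\le b$, and no test took place between $a$ and $b$. Hence $\|f_a-f\|\le4C_0\sqrt{\rho_b}$. ∎

**Lemma A.4.** *Let $h$ be any error density and let $s^*>0$. There is $C$ such that, for each small $\eta>0$, all large $n$ and $n^{1-\eta}\le m\le n$,*
$$R_m(s-\eta,p)\le n^{C\eta}R_n(s,p).$$
*Moreover $\omega_m(\mathcal F,\mathcal G)\le(n/m)^2\omega_n(\mathcal F,\mathcal G)$ for any two Besov balls.*

**Proof.** Let $\Phi$ be the Fejér kernel of degree $\lceil n^b\rceil$. Choose $b$ so large that $\|f-f*\Phi\|^2\le C/n$ on $D^{s-s^*/2}_p$.

For $f\in D^{s-\eta}_p$, (2.1) gives $|\beta_j(f*\Phi)|_p\le C2^{-j(s^*-\eta)}$. These coefficients vanish for $2^j>3\lceil n^b\rceil$. So, with $a=n^{-(b+2)\eta}$, the density $f'=1-a+a\,f*\Phi$ belongs to $D^s_p$.

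An observation from $f'*h$ can be simulated as follows. With probability $1-a$, draw a uniform variable. Otherwise, add a draw from $\Phi$ to a fresh observation from $f*h$. Since $na\le m/2$, $m$ real observations suffice for $n$ simulated ones, except with probability $e^{-cm}$. Estimating $f'$ and solving for $f*\Phi$ gives
$$R_m(s-\eta,p)\le2a^{-2}R_n(s,p)+C/n.$$
This proves the first claim, as $R_n(s,p)\ge c/n$.

For the second claim, replace $f$ and $g$ by $1+\frac mn(f-1)$ and $1+\frac mn(g-1)$, and use the joint convexity of $H^2$. ∎

The last lemma combines thresholding with the optimal estimation of each single coefficient, in the sense of Donoho and Liu (1991). Put
$$w_j=\sup\{|\beta_j(g)|_\infty:\ g\in D^s_p-D^s_p,\ \|g*h\|\le\sigma_n\}.$$

**Lemma A.5.** *For $(s,p)\in\mathcal S$ with $p<2$,*
$$R_n(s,p)\le C\sum_{2^j\le n}r_j^pw_j^{2-p}+C/n.\tag{A.4}$$
*Suppose further that Assumption 2.1 holds, that $(s,p)$ is in the sparse case, and that $R_n(s,p)\ge n^{-\alpha(s,p)-o(1)}$ along a sequence of $n$. Put $N_0=n^{1/(2s^*+2\nu)}$. Then along this sequence there are levels $j$ with*
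$$2^j=N_0^{1+o(1)}\quad\text{and}\quad w_j\ge N_0^{-s^*-o(1)}.\tag{A.5}$$

**Proof.** For each $(j,k)$ with $2^j\le n$, cut $D^s_p$ into $O(n^2)$ convex slices on which $\beta_{j,k}$ varies by at most $n^{-2}$. Apply Lemma A.3 with the seminorm $|\langle\cdot,\psi_{j,k}\rangle|$, $L=\lceil\log^2n\rceil$ and $m=\lfloor n/(2L)\rfloor$. By (A.1), we may take $\rho_a=w_j^2+n^{-4}$ for all $a$.

It is then likely that all these coefficients are estimated within $e_j=C(w_j+n^{-2})$. After soft thresholding at $e_j$, each error is at most $\min(|\beta_{j,k}|,2e_j)$. Summing squares gives (A.4), because the levels $2^j>n$ contribute $O(1/n)$.

Under the further hypotheses, some level satisfies
$$r_j^pw_j^{2-p}\ge N_0^{-2s^*-o(1)}.$$
The bound $w_j\le2r_j$ gives $N\le N_0^{1+o(1)}$. The Cauchy–Schwarz bound $w_j\le\sqrt{V_j}\,\sigma_n$ gives $(N/N_0)^{\nu(2-p)-ps^*}\ge N_0^{-o(1)}$. This exponent is positive, so $N\ge N_0^{1-o(1)}$. The displayed inequality now yields (A.5). ∎

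### A.2 Proof of Theorem 3.1

Part 1 is contained in Lemma A.1. We turn to the sparse case.

Suppose that $\lambda_p(T)\le T^{o(1)}$. Take $T=N_0$ and a polynomial $v$ that nearly attains $\lambda_p(T)$. Its mean satisfies $|v_0|\le\|v*h\|\to0$. For $\eta>0$, put $f=1+T^{-s^*-\eta}(v-v_0)$.

Since $\|v\|_\infty\le C\sqrt T$, we have $f\ge1/2$. The coefficients $\beta_j(f)$ vanish for $2^j>3T$, so (2.1) gives $f\in D^s_p$. Also $\|(f-1)*h\|^2\le1/n$. By (A.1) and (A.2), $R_n(s,p)\ge cT^{-2s^*-2\eta}$. As $\eta$ is arbitrary, $\hat f_n$ is near-minimax.

Conversely, suppose that $\hat f_n$ is near-minimax. Then (A.5) holds along all $n$. Choose $g$ nearly attaining $w_j$. A difference $\Lambda$ of two de la Vallée Poussin kernels can be chosen with $\|\Lambda\|_1\le6$, with $\Lambda_\ell=1$ on $C_j$, and with spectrum in $N/8\le|\ell|\le4N$. Using (2.1) for the second bound,
$$\|g*\Lambda\|\ge N^{-s^*-o(1)},\qquad\|g*\Lambda\|_p\le CN^{-s},\qquad\|g*\Lambda*h\|\le6\sigma_n=N^{-s^*-\nu+o(1)}.$$
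Normalizing $g*\Lambda$ gives $\lambda_p(4N)\le N^{o(1)}$.

For $T\ge4N$ we have $\lambda_p(T)\le(T/4N)^{\nu+1}\lambda_p(4N)$. Given $T$, choose $n$ with $N_0\asymp T^{1-\eta}$. This gives $\lambda_p(T)\le T^{C\eta}$ for large $T$, and proves part 2.

If $\nu\le1/2$, no point of $\mathcal S$ is in the sparse case. If $\nu>1/2$, some points with $p=1$ are. Finally, Hölder's inequality gives $T^\gamma\|v\|_p\le(T^{1/2}\|v\|_1)^{2\gamma}$ when $\|v\|=1$. So the condition on $\lambda_1$ implies the condition on every $\lambda_p$. ∎

### A.3 Proof of Theorem 3.2

Let $1/2<u<\nu(1-\theta)$ and $t=u+(1-\theta)/2$. The inequality $u<\nu(1-\theta)$ is equivalent to $\alpha(t,2)>u/(u+\nu)$. So an estimator that is near-minimax on $D^t_2$ has risk $o(n^{-u/(u+\nu)})$ there.

By Lemma A.2, its maximal risk on $D^{u+1/2}_1$ is then at least $cn^{-u/(u+\nu)}$. This class is contained in every $D^s_p$ with $s^*=u$, which proves part 1.

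If the estimator is adaptive, it follows that $R_n(u+1/2,1)\ge n^{-u/(u+\nu)-o(1)}$. Hence $\hat f_n$ is near-minimax on a ball with $p=1$ in the sparse case. By Theorem 3.1, $\lambda_1(T)\le T^{o(1)}$, and $\hat f_n$ is adaptive. ∎

### A.4 Proof of Theorem 4.1

**The error density.** Put $u=s-1/2\in(1/2,\nu)$. Choose $p$ with $u/(2\nu)<\gamma<1/2$, and then $0<\zeta<1-2\gamma$. Choose $0<\kappa<1/2$ with $\nu-2\kappa>\max(\mu,1/2)$, and with $\nu-2\kappa>1$ if $\nu>1$.

At level $j$, let $K=N^\kappa$ and $M=\lceil K^\zeta\rceil$. Hoeffding's inequality for uniform random points provides $y_1,\dots,y_M\in\mathbb T$ with
$$\Big|\frac1M\sum_i\cos(2\pi xy_i)\Big|\le C\sqrt{j/M}\qquad\text{for all integers }0<|x|<N.$$
Let $\varphi$ be a smooth even probability density supported in $[-1,1]$, and let $\varphi_K=K\varphi(K\cdot)$. On $\mathbb T$ define
$$F_j(y)=\frac1{2M}\sum_i\big(\varphi_K(y-y_i)+\varphi_K(y+y_i)\big)=\sum_{x\in\mathbb Z}c_xe^{2\pi ixy}.$$
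Then $0\le F_j\le CK$, and for every $A$,
$$c_0=1,\qquad\max_{0<|x|<N/2}|c_x|\le C\sqrt{j/M},\qquad\sum_{|x|\ge N/2}|c_x|=O(N^{-A}).\tag{A.6}$$

Let $\chi\ge0$ be smooth and even, equal to 1 on $1/3\le|\xi|\le4/3$, and supported in $1/4\le|\xi|\le2$. For a large $j_0$, set
$$\Gamma(\xi)=\Gamma_0(\xi)+\sum_{j\ge j_0}2^{-j(\nu-\kappa)}\chi(2^{-j}\xi)F_j(2^{-j}\xi),\qquad\Gamma_0(\xi)=\tfrac12(1+\xi^2)^{-\nu/2}+\tfrac12e^{-|\xi|}.$$
Then $c|\ell|^{-\nu}\le\Gamma(\ell)\le C|\ell|^{-\nu+2\kappa}$ for $\ell\neq0$.

On the circle, take $h_0=1$ and $h_\ell=h_{-\ell}=\pm c\,\Gamma(\ell)$. Since $\sum_{\ell\ge1}\Gamma(\ell)^2\log^2\ell<\infty$, almost every choice of signs gives a continuous function, by the Paley–Zygmund theorem (Kahane, 1985). It is positive for small $c$.

On the line, with $\nu>1$, let $h$ have Fourier transform $\int h(x)e^{-2\pi i\xi x}dx=\Gamma(\xi)$. The function $\Gamma_0$ is the transform of a mixture $h^0$ of a symmetrized Gamma density and a Cauchy density, and $h^0(x)\asymp(1+x^2)^{-1}$. The $j$th added term and its second derivative have $L^1$ norms $O(N^{1-\nu+\kappa})$. Its inverse transform is therefore bounded by $CN^{1-\nu+\kappa}/(1+x^2)$. For large $j_0$, $h$ is a density with $h(x)\asymp(1+x^2)^{-1}$. Its reduction modulo 1 has coefficients $\Gamma(\ell)$.

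In both cases $|h_\ell|\asymp\Gamma(\ell)$, so (1.1) holds. The set
$$U_j=\{\xi/N:\ N/3\le|\xi|\le4N/3,\ \Gamma(\xi)\ne\Gamma_0(\xi)\}$$
is covered by $CM$ intervals of length $C/K$. So only a vanishing fraction of $C_j$ is modified, and $V_j\asymp N^{2\nu}$. The next three steps take place on the circle.

**Lower bound on the union.** Let $G_j$ be the convolution of $\varphi_K$ with the indicator of the $1/K$-neighbourhood of $U_j$ modulo 1. It is even, takes values in $[0,1]$, and equals 1 on $U_j$. By Parseval's identity, its Fourier coefficients $b_x$ satisfy
$$\sum_x(1+|x|/K)^{2r}b_x^2\le C_rM/K\qquad\text{for every integer }r\ge0.$$
Hölder's inequality then gives
$$|b|_p\le CK^\gamma\sqrt{M/K}\le CN^{-\delta},\qquad\delta=\kappa\Big(\frac{1-\zeta}2-\gamma\Big)>0,$$
and $\sum_{|x|\ge N/4}|b_x|=O(N^{-A})$ for every $A$.

Apply Lemma A.2 with $G(\ell)=G_j(\ell/N)$, for which $m_j=\sum_xb_x\psi_{j,N/2+x}$. With $t=u+\delta+\gamma$, we obtain
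$$R_n(D^s_1\cup D^t_p)\ge cn^{-u/(u+\nu)}.\tag{A.7}$$

**Upper bound on $D^t_p$.** Since $u<2\gamma\nu$, the pair $(u+\gamma,p)$ is in the sparse case. As $\alpha$ is strictly increasing in its first argument,
$$\alpha(t,p)>\alpha(u+\gamma,p)=\frac u{u+\nu}.$$
By Lemma A.1, $R_n(t,p)$ is smaller than the right side of (A.7) by a power of $n$.

**Upper bound on $D^s_1$.** Let $g\in D^s_1-D^s_1$. Then
$$\sum_{x\in\mathbb Z}c_x\beta_{j,k+x}(g)=\sum_{\ell\in C_j}g_\ell\,\overline{\psi^{j,k}_\ell}\,F_j(\ell/N).$$
On $C_j$ we have $F_j(\ell/N)\le CN^{\nu-\kappa}|h_\ell|$. So the right side has modulus at most $CN^{\nu-\kappa}\|g*h\|$. Using (A.6) and $|\beta_j(g)|_1\le2N^{-u}$, we get
$$w_j\le C\sqrt j\,N^{-u-\kappa\zeta/2}+CN^{\nu-\kappa}\sigma_n.$$
This excludes (A.5) along any sequence of $n$. By Lemma A.5, there is $\eta>0$ with $R_n(s,1)\le n^{-u/(u+\nu)-\eta}$ for all large $n$. This proves (4.1) on the circle.

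**Observations on the line.** The two upper bounds remain valid, since the data can be reduced modulo 1. It remains to prove (A.7), for which we use the same pair (A.3), extended by zero outside $[0,1]$.

Let $\psi^*_{j,k}$ be the Meyer wavelets on $\mathbb R$, and put
$$\Psi=\psi^*_{j,N/2}-\sum_xb_x\psi^*_{j,N/2+x}.$$
Its periodization is $\psi_{j,N/2}-m_j$. Its $L^1$ norm outside $[0,1]$ is $O(N^{-A})$, by the rapid decay of $\psi^*$ and of $b_x$. Hence $f-g=aN^{-u}\Psi+e$, with $\|e\|_{L^1(\mathbb R)}=O(N^{-A})$.

The Fourier transform of $\Psi$ is that of $\psi^*_{j,N/2}$ multiplied by $1-G_j(\xi/N)$. It vanishes wherever $\Gamma\ne\Gamma_0$, so $\Psi*h=\Psi*h^0$. This transform and its derivative are bounded in $L^2$, and $|\Gamma_0|+|\Gamma_0'|\le CN^{-\nu}$ on their support. By Plancherel's identity,
$$\int(1+y^2)(\Psi*h)^2(y)\,dy\le CN^{-2\nu}.$$

Let $P,Q$ be densities with $P-Q=E_1+E_2$, and put $\Delta=\int(P-Q)^2/(P+Q)$. The Cauchy–Schwarz inequality gives $\Delta\le\big(\Delta\int E_1^2/(P+Q)\big)^{1/2}+\|E_2\|_1$. Hence
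$$\int(\sqrt P-\sqrt Q)^2\le\Delta\le\int\frac{E_1^2}{P+Q}+2\|E_2\|_1.$$
Since $f*h\ge c/(1+y^2)$, we obtain $H^2(f,g)\le Ca^2N^{-2u-2\nu}+O(N^{-A})\le1/n$ for small $a$. This proves (A.7) on the line. ∎

### A.5 Proofs of Proposition 4.1 and Theorem 4.2

**Proposition 4.1.** Necessity follows from (A.2).

For sufficiency, list the balls with rational parameters as $\mathcal F_1,\mathcal F_2,\dots$. Put $L=\lceil\log^2n\rceil$ and $m=\lfloor n/(2L)\rfloor$. By Lemma A.4, for fixed classes, $R_m\le n^{o(1)}R_n$ and $\omega_m\le n^{o(1)}\omega_n$.

By (4.2), we can choose $M_n\to\infty$ slowly and $\eta_n\to0$ such that the numbers $\rho_a=n^{\eta_n}R_n(\mathcal F_a)$, $a\le M_n$, satisfy the hypotheses of Lemma A.3. We may also require that $M_n\le n$ and that these classes lie in the $L^2$ ball of radius $n$. The resulting estimator is near-minimax on every $\mathcal F_a$.

For any ball of the scale and any small $\eta>0$, (2.2) provides an index $a$ with $D^s_p\subset\mathcal F_a\subset D^{s-\eta}_p$. By Lemma A.4, the risk on $D^s_p$ is at most $n^{C\eta+o(1)}R_n(s,p)$. Let $\eta\to0$. ∎

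**The upper bound in Theorem 4.2.** The preceding proof applies equally to the family $\{D^t_{4/3}:t>1/4\}$. This family is nested, so (4.2) follows from (A.2). Hence one estimator is near-minimax on all its members. For $(s,p)\in\mathcal S$, put $t=\min(s,s^*+1/4)$. By (2.2),
$$D^s_p\subset D^t_{4/3}\subset D^{s-1/4}_p,$$
which gives (4.3) with $d=1/4$.

**Part 1.** We use the restricted isometry theorem for Fourier matrices (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). If $M\ge Cm\log^4N$, there are integers $y_1,\dots,y_M$ such that the $M\times N$ matrix $\Phi=M^{-1/2}(e^{-2\pi iy_ak/N})_{a,k}$ satisfies
$$\tfrac12|b|_2\le|\Phi b|_2\le2|b|_2$$
for all $b$ with at most $m$ nonzero entries.

Split an arbitrary $b$ into blocks of $m$ entries in decreasing order of modulus. The $\ell_2$ norms of all blocks but the first sum to at most $|b|_1/\sqrt m$. Therefore
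$$|b|_2\le2|\Phi b|_2+5|b|_1/\sqrt m.\tag{A.8}$$

At each large level, take $M=\lceil\sqrt N\rceil$ and $m\asymp M/j^4$. Let $\Omega$ be the union over $j$ of the sets $\{\ell\in C_j:\ell\equiv\pm y_a\ (\mathrm{mod}\ N)\text{ for some }a\}$. Define a density $h^*$ by $h^*_0=1$, $h^*_\ell=c|\ell|^{-2}$ on $\Omega$, and $h^*_\ell=c|\ell|^{-\nu}$ elsewhere, with $c$ small.

Let $h$ be any density with $|h_\ell|\asymp h^*_\ell$. It satisfies Assumption 3.1 with $\theta=1/2$. Lemma A.2 with $u=1$ gives
$$R_n(D^{3/2}_1\cup D^{5/4}_2)\ge cn^{-1/(1+\nu)}.\tag{A.9}$$

Fix $0\le d<\frac14-\frac1{2\nu}$ and put $w=5/4-d$. We claim that
$$\max\{R_n(\tfrac32-d,1),\ R_n(\tfrac54-d,2)\}\le n^{-2w/(2w+2\nu+1)+o(1)}.\tag{A.10}$$
For $p=2$ this follows from Lemma A.1.

For $p=1$, it is likely that the empirical Fourier coefficients of the sample are within $\sigma_n$ of $f_\ell h_\ell$ for all $|\ell|\le n$. In a countable dense subset of $D^{3/2-d}_1$, select $\tilde f$ with the same property at tolerance $2\sigma_n$. Then $g=\tilde f-f$ satisfies $|g_\ell h_\ell|\le3\sigma_n$ for $|\ell|\le n$. Also
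$$\sum_k\beta_{j,k}(g)e^{-2\pi iyk/N}=N\sum_{\ell\in C_j,\ \ell\equiv y\ (\mathrm{mod}\ N)}g_\ell\,\overline{\psi^{j,0}_\ell},$$
and the last sum has at most three terms. Hence $|\Phi\beta_j(g)|_2\le CN^{5/2}\sigma_n$ for $N\le n/2$.

Let $N_1=n^{1/(2w+2\nu+1)}$. Using in turn the Fourier bound, (A.8) and the definition of the class,
$$|\beta_j(g)|_2\le C\begin{cases}N^{\nu+1/2}\sigma_n,&N\le N_1,\\ j^2N^{-w}+N^{5/2}\sigma_n,&N_1<N\le N_1^2,\\ N^{-(1-d)},&N>N_1^2.\end{cases}$$
Since $\nu\ge5$ and $2(1-d)\ge w$, summing squares gives $\|g\|^2\le N_1^{-2w+o(1)}$. This proves (A.10).

The condition on $d$ says exactly that $2w/(2w+2\nu+1)>1/(1+\nu)$. So there is $\eta=\eta(d,\nu)>0$ such that, for large $n$,
$$R_n(D^{3/2}_1\cup D^{5/4}_2)>n^\eta\max\{R_n(\tfrac32-d,1),\ R_n(\tfrac54-d,2)\}.\tag{A.11}$$
If (A.11) holds for infinitely many $n$, then (4.3) is impossible. This proves part 1.

**Part 2.** Fix a rational $d\in[0,1/4)$, and choose $\nu$ and $\eta$ as above. Let $O_{d,m}$ be the set of error densities for which (A.11) holds for some $n\ge m$.

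Estimators may be restricted to a fixed bounded subset of $L^2$. Replacing $h$ by $h'$ therefore changes each minimax risk by at most $Cn\|h-h'\|_1$. So $O_{d,m}$ is open.

Any density is approximated in $L^1$ by its Fejér means $P$. For all but finitely many $a\in(0,1)$, the density $(1-a)P+ah^*$ has no vanishing Fourier coefficient. Its coefficients then have modulus comparable to $h^*_\ell$, so it belongs to $O_{d,m}$. Thus $O_{d,m}$ is dense.

By Baire's theorem, $\bigcap_{d,m}O_{d,m}$ is a dense $G_\delta$ set, and $d(h)=1/4$ on it. ∎

### A.6 Proof of Theorem 5.1

Put $u=s-1/2$, $a=q/(1-q)\in(0,1)$, $m=\lfloor j/2\rfloor$ and
$$Q_z(\ell)=\prod_{k=1}^m\big(1+z\cos(2\pi\ell4^{-k})\big).$$
We have $h_\ell=h^0_\ell\prod_{k\ge1}(1-q+q\cos(2\pi\ell4^{-k}))$. For $\ell\in C_j$, the product over $k>m$ lies in $[c,1]$. Hence, on $C_j$,
$$|h_\ell|\asymp N^{-\nu}Q_a(\ell)\ge cN^{-\nu'},\qquad\nu=\nu_0-\log_4(1-q),\quad\nu'=\nu_0-\log_4(1-2q).$$

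For a continuous function $\Phi$ on $[-1,1]$, put
$$[\Phi]=\max_y\frac14\sum_{r=0}^3\Phi\big(\cos(y+r\pi/2)\big).$$
The four cosines have mean zero and are never all zero. So $[\Phi]<\Phi(0)$ whenever $\Phi$ is strictly concave. If $\Phi\ge0$, then
$$\sum_{\ell\in C_j}\prod_{k=1}^m\Phi\big(\cos(2\pi\ell4^{-k})\big)\le CN[\Phi]^m.\tag{A.12}$$
Indeed, $C_j$ is covered by a bounded number of periods of length $4^m$. Adding multiples of $4^{m-1}$ to $\ell$ changes only the last factor, and one concludes by induction on $m$.

**Lower bound on the union.** Take $\Phi(x)=\sqrt{1+ax}$ in (A.12). This shows that $Q_a(\ell)\le1$ for all but $CN^\theta$ elements of $C_j$, with $\theta=\theta(q)<1$. By Lemma A.2, with $t=u+(1-\theta)/2$,
$$R_n(D^s_1\cup D^t_2)\ge cn^{-u/(u+\nu)}.$$

**Upper bound on $D^t_2$.** Lemma A.1 gives $R_n(t,2)\le n^{-2t/(2t+2\nu'+1)+o(1)}$. We have $t>u$, and $\nu'-\nu$ depends only on $q$. So this exponent exceeds $u/(u+\nu)$ when $\nu_0$ is large.

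**Upper bound on $D^s_1$.** Let
$$\Phi_z(x)=\Big(\frac{1+zx}{1+ax}\Big)^2=1+2(z-a)\frac x{1+ax}+O((z-a)^2).$$
The function $x/(1+ax)$ is strictly concave and vanishes at 0. So there are an interval $I=[z_1,z_2]$ with $a<z_1<z_2<1$, and $\kappa>0$, both depending only on $q$, such that $[\Phi_z]\le4^{-2\kappa}$ on $I$.

For $g\in D^s_1-D^s_1$, consider the polynomial
$$W(z)=\sum_\ell g_\ell\,\overline{\psi^{j,k}_\ell}\,Q_z(\ell)=\sum_{e\in\{-1,0,1\}^m}\Big(\frac z2\Big)^{|e|_1}\Big\langle g,\ \psi_{j,k}\Big(\cdot-\sum_{r=1}^me_r4^{-r}\Big)\Big\rangle.$$
The shifts are multiples of $2^{-j}$ and are distinct modulo 1. Thus $W(0)=\beta_{j,k}(g)$, and $|W|\le2N^{-u}$ on the unit disc. On $I$, the Cauchy–Schwarz inequality and (A.12) give $|W|\le CN^{\nu-\kappa}\|g*h\|$.

We now use analytic continuation, a device familiar from population recovery (Moitra and Saks, 2013). Let $\rho=\rho(q)>0$ be the harmonic measure at 0 of $I$ in the unit disc slit along $I$. Since $\log|W|$ is subharmonic,
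$$w_j\le CN^{-u}\min\big\{1,\ (N^{u+\nu-\kappa}\sigma_n)^\rho\big\}.$$
If $\nu_0$ is large, then $\rho(u+\nu-\kappa)\ge2u$. The resulting bound on $r_jw_j$ is then largest when $N^{u+\nu-\kappa}\sigma_n=1$. By (A.4),
$$R_n(s,1)\le n^{-u/(u+\nu-\kappa)+o(1)}.$$
The three bounds together give (4.1). ∎
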